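# Bernstein–von Mises for squared error loss: log-concave priors in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian location model of dimension $p\to\infty$, we compare the posterior and frequentist distributions of the squared error of the posterior mean. The comparison is in Kolmogorov distance, at parameters drawn from the prior. For noise covariance $\sigma^2I$ and prior $N_p(0,\tau^2I)$, Johnstone showed that the two distributions agree asymptotically exactly when $w=\tau^2/(\sigma^2+\tau^2)\to1$. We give a necessary and sufficient condition for all centered log-concave priors with covariance $\tau^2I$, without independence, symmetry or smoothness:
$$(1-w)^2(w+\kappa/w)\to0,\qquad \kappa=\operatorname{Var}(|\theta|^2)/(p\tau^4).$$
The Gaussian threshold therefore holds throughout this class if $w$ stays away from zero. There is also a second regime of agreement, with $w\to0$, which contains uniform priors on suitable balls and no Gaussian prior. The criterion extends to non-scalar covariances whose shrinkage matrix has effective rank proportional to $p$. The proofs use the recent slicing, thin-shell and Kannan–Lovász–Simonovits theorems.

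*Keywords and phrases:* high dimensional inference, squared error loss, posterior distribution, log-concave measure.

The Bernstein–von Mises theorem says that, in a regular model of fixed dimension, the estimation error has nearly the same law whether one conditions on the data or on the parameter. The shape of the prior does not matter.

In high dimensions agreement can fail even for the squared length of the error, which determines the radius of a credible or confidence ball. Cox [8] and Freedman [10] found this in infinite dimensional models with Gaussian priors. Johnstone [13, Theorems 2 and 3] located the boundary in a symmetric model of growing dimension. With a Gaussian prior, the frequentist mean of the loss fluctuates with the parameter, and the fluctuation is negligible only if the shrinkage factor tends to one.

These calculations rest on conjugacy, which makes the estimator linear and the loss a sum of independent squares. A prior that is uniform on a convex body generally offers neither property. Here we determine the boundary in Johnstone's model for all log-concave priors. It depends on the prior only through its covariance and the variance of one quadratic form.

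## 1. Growing location model with a log-concave prior

Let $p=p(n)\to\infty$, and assume

$$
\begin{aligned}
&(\mathbf D)\quad\text{Data:}&&Y\mid\theta\sim N_p(\theta,\sigma^2I),\\
&(\mathbf P)\quad\text{Prior:}&&\theta\text{ has a log-concave density, mean }0\text{ and covariance }\Gamma.
\end{aligned}
$$

Both $\sigma$ and the prior may change arbitrarily with $n$, and we usually suppress this index. The posterior mean and its loss are
$$m(Y)=E[\theta\mid Y],\qquad T=|m(Y)-\theta|^2 .$$
With $d_K$ the Kolmogorov distance, put
$$\Delta_n=E\,d_K\big(\mathcal L(T\mid Y),\mathcal L(T\mid\theta)\big),$$
where $E$ refers to the joint law of $(\theta,Y)$. We say that the Bernstein–von Mises theorem holds for the loss if $\Delta_n\to0$. Equivalently, for $\theta$ outside sets of vanishing prior probability, the distance tends to zero in $P_\theta$-probability.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. The best linear estimator of $\theta$ is $WY$, where
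$$W=\Gamma(\sigma^2I+\Gamma)^{-1}$$
has eigenvalues $w_1,\dots,w_p$. The next condition says that $p$ is the effective dimension:

$$(\mathbf E)\qquad \operatorname{tr}W\ge c_0\,p\,\|W\|\quad\text{for a fixed }c_0>0 .$$

It is automatic when $\Gamma=\tau^2I$. It also holds if $\Gamma$ has bounded condition number, or if a fixed fraction of its eigenvalues exceed $\sigma^2$. Finally, set
$$F=\sigma^{-4}\operatorname{Var}\big(|(I-W)\theta|^2\big),\qquad \varepsilon=p^{-1}\operatorname{tr}W(I-W)\in(0,\tfrac14].$$
Thus $F$ measures the variability of the squared bias of $WY$, while $\varepsilon$ measures how far $W$ is from a projection.

**Theorem 1.** *Assume* (D), (P), (E) *and $p\to\infty$. Then $\Delta_n\to0$ if and only if*
$$\eta_n=\frac{F+\operatorname{tr}W^4(I-W)^2}{\operatorname{tr}W^3}\longrightarrow0 .$$

The proof is completed in Section 5. Substituting $W=wI$ gives the case considered by Johnstone, now with any log-concave prior.

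**Corollary 2.** *Assume* (D), (P), *$p\to\infty$ and $\Gamma=\tau^2I$. Put $w=\tau^2/(\sigma^2+\tau^2)$ and $\kappa=\operatorname{Var}(|\theta|^2)/(p\tau^4)$. Then $\Delta_n\to0$ if and only if*
$$(1-w)^2\,(w+\kappa/w)\to0 .$$

The thin-shell theorem, recalled below, bounds $\kappa$ by a universal constant. So $w\to1$ is always sufficient, and it is necessary if $\liminf w>0$.

**Examples.** 1. The Gaussian prior has $\kappa=2$ and the uniform prior on a cube has $\kappa=4/5$. For both, the condition is $w\to1$.

2. Let $\theta$ be uniform on the centered ball of radius $\tau\sqrt{p+2}$. Then $|\theta|^2/((p+2)\tau^2)$ is the $(2/p)$th power of a uniform variable, whence $\kappa=4/(p+4)$. If $w\to0$, agreement holds *if and only if $pw\to\infty$*. For the Gaussian prior with the same covariance it fails.

3. Log-concavity cannot be dropped. Take $\sigma=1$ and independent coordinates uniform on $\{-p,p\}$, so that $w\to1$ and $\kappa=0$. The posterior has an atom whose mass tends to one in probability, while $\mathcal L(T\mid\theta)$ has no atoms. Hence $\liminf\Delta_n\ge1/2$.

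**Remarks.** 1. Agreement implies correct coverage at most $\theta$. Let $c(\theta)$ be the coverage of the $1-\alpha$ credible ball centered at $m(Y)$. Both conditional laws of $T$ are continuous, so the probability integral transform gives $|c(\theta)-(1-\alpha)|\le\delta+P_\theta(d_K>\delta)$ for every $\delta>0$. Therefore $E|c(\theta)-(1-\alpha)|\le2\sqrt{\Delta_n}$.

2. Our limits are in probability rather than almost sure, since the priors for different $n$ are unrelated. Theorem 1 makes no claim when (E) fails.

We treat three situations in turn:

1. partial shrinkage, with $\varepsilon$ bounded below, where agreement always fails;
2. shrinkage near a projection of rank proportional to $p$, where it always holds;
3. nearly total shrinkage, $\|W\|\to0$, where the shape of the prior decides.

## 2. Preliminary calculations

Rescale so that $\sigma=1$, and write $Y=\theta+Z$ with $Z$ standard Gaussian. Constants $c,C>0$ are universal unless stated otherwise.

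### *Facts about log-concave laws*

Log-concavity is preserved by linear maps and convolution. Let $X$ have a log-concave density on $\mathbb R^p$, let $h$ denote differential entropy, and put $A_s=\operatorname{Cov}(X\mid\sqrt sX+Z)$ with $Z$ independent of $X$. Call $X$ isotropic if it has mean zero and covariance $I$. We use the following results.

**(a)** A law with density $e^{-\psi}$, where $\psi(x)-s|x|^2/2$ is convex, satisfies the Poincaré inequality $\operatorname{Var}g\le s^{-1}E|\nabla g|^2$ [4]. In particular $A_s\preceq I/s$. Also, by [12] and [15, (10)],
$$\frac d{ds}h(\sqrt sX+Z)=\tfrac12E\operatorname{tr}A_s,\qquad \frac d{ds}EA_s=-EA_s^2 .$$

**(b)** *Slicing* [15, (3) and (6)]: $0\le\frac12\log\det(2\pi e\operatorname{Cov}X)-h(X)\le Cp$.

**(c)** *Thin shell* [16, Theorem 1.1]: if $X$ is isotropic, then $\operatorname{Var}(|X|^2)\le Cp$.

**(d)** *Kannan–Lovász–Simonovits inequality* [2, Theorem 1.1]; see also [1]: for locally Lipschitz, square integrable $g$,
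$$\operatorname{Var}g(X)\le C\|\operatorname{Cov}X\|\,E|\nabla g(X)|^2.$$

**(e)** If $X$ is isotropic, the expected number of eigenvalues of $A_s$ exceeding $3$ is at most $Cp\exp(-s^{-c})$. This is [16, Proposition 5.1], based on Guan's method [11]. Compact support is removed by truncation, renormalization and Fatou's lemma.

**(f)** If $g$ is a polynomial of degree at most two, then $\|g(X)\|_4\le C\|g(X)\|_2$ [6].

Facts (d)–(f) are needed only in Section 5.

### *Comparison with the linear estimator*

Put $\Sigma=\Sigma(Y)=\operatorname{Cov}(\theta\mid Y)$ and $M=E\Sigma$. Differentiating Bayes' formula gives $\nabla m=\Sigma$. By (a), the posterior has Poincaré constant at most one, and $0\preceq\Sigma\preceq I$. The functions integrated by parts below have at most polynomial growth, as do their gradients, so no boundary terms arise.

Define
$$e=m(Y)-\theta,\qquad e_L=WY-\theta=WZ-(I-W)\theta,\qquad \rho=m(Y)-WY=e-e_L .$$
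Given $Y$, the vector $e$ has mean zero and covariance $\Sigma$. Since $\operatorname{Cov}e_L=W$,
$$W-M=E\rho\rho^T\succeq0. \tag{1}$$
The loss of the linear estimator is
$$|e_L|^2=|(I-W)\theta|^2-2Z^TW(I-W)\theta+Z^TW^2Z. \tag{2}$$
The three terms have variances $F$, $G=4\operatorname{tr}W^3(I-W)$ and $2\operatorname{tr}W^4$.

The remainder $R=T-|e_L|^2=2e\cdot\rho-|\rho|^2$, as a function of $(\theta,Z)$, satisfies
$$\nabla_ZR=2(\Sigma-W)e+2W\rho,\qquad\nabla_\theta R=\nabla_ZR-2\rho. \tag{3}$$
Conditioning on $Y$ shows that
$$E|\nabla_ZR|^2=4E\operatorname{tr}\Sigma(\Sigma-W)^2+4E|W\rho|^2,\qquad \operatorname{Var}(R\mid Y)=4\rho^T\Sigma\rho. \tag{4}$$

### *Comparing the two conditional laws*

For a random variable $H$, let
$$V(H)=E\operatorname{Var}(H\mid\theta)+E\operatorname{Var}(H\mid Y).$$
Then $V^{1/2}$ is a seminorm, $V(H)\le2\operatorname{Var}H$, and
$$E\big(E[H\mid\theta]-E[H\mid Y]\big)^2\le2V(H). \tag{5}$$
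The gap between the frequentist and Bayesian risks is
$$U=E[T\mid\theta]-E[T\mid Y].$$

**Lemma 3.** (i) *We have $E|U|\le\sqrt{6\Delta_nV(T)}$.*

(ii) *Suppose that $T=aS+H$, where $a=a_n>0$ is deterministic and $V(H)=o(a^2)$. If both $\mathcal L(S\mid\theta)$ and $\mathcal L(S\mid Y)$ converge to $N(0,1)$ in probability, then $\Delta_n\to0$.*

*Proof.* (i) Fix $(\theta,Y)$, let $v=E[T\mid Y]$, and truncate the function $x\mapsto x-v$ to $[-L,L]$. The integrals of the truncated function under the two laws differ by at most $2Ld_K$. The truncation error is at most $(x-v)^2/(4L)$. Hence, by (5),
$$E|U|\le2L\Delta_n+\frac{V(T)+EU^2}{4L}\le2L\Delta_n+\frac{3V(T)}{4L}.$$
Now minimize over $L$.

(ii) By Chebyshev's inequality, the two laws are within $o_P(1)$ in $d_K$ of $N(E[H\mid\theta],a^2)$ and $N(E[H\mid Y],a^2)$. By (5), the centers differ by $o_P(a)$. □

If $\xi$ is a linear vector-valued function of $(\theta,Z)$ and $S=\xi\cdot Z-\operatorname{div}_Z\xi$, Gaussian integration by parts gives
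$$E[Sg]=E[\xi\cdot\nabla_Zg]. \tag{6}$$
This yields a posterior central limit theorem that needs no independence among the coordinates.

**Lemma 4.** *With $\xi,S$ as in (6), put $\chi_b(y)=E[\exp(ibS)\mid Y=y]$. Suppose that $\xi\cdot\nabla_ZS\to1$ in $L^1$, and that $E|\xi\cdot\nabla\chi_b(Y)|\to0$ for every real $b$. Then $\mathcal L(S\mid Y)\to N(0,1)$ in probability.*

*Proof.* Let $g$ be either $1$ or $\overline{\chi_b(Y)}$, and put $\phi(a)=E[\exp(iaS)g]$. By (6), $\phi'(a)=-a\phi(a)+o(1)$, uniformly for bounded $a$. Thus
$$\phi(b)=\exp(-b^2/2)\,\phi(0)+o(1).$$
The two choices of $g$ give $E\chi_b\to\exp(-b^2/2)$ and $E|\chi_b|^2\to\exp(-b^2)$. So $\chi_b(Y)\to\exp(-b^2/2)$ in $L^2$ for each $b$. Lévy's continuity theorem, applied along subsequences, finishes the proof. □

## 3. Partial shrinkage

The obstruction to agreement is an exact identity: the risk gap is correlated with the squared length of the data.

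**Proposition 5.** *For every symmetric matrix $B$,*
$$E[U\,Y^TBY]=2E\operatorname{tr}B\Sigma^2 .$$

*Proof.* Let $Q=Y^TBY$. Then $Q-E[Q\mid\theta]=\xi\cdot Z-\operatorname{div}_Z\xi$ with $\xi=B(\theta+Y)$. Since $Q$ is a function of $Y$ and $\nabla_ZT=2\Sigma e$, formula (6) gives
$$-E[UQ]=E\big[T(Q-E[Q\mid\theta])\big]=2E[(\theta+Y)^TB\Sigma e].$$
Write $\theta+Y=m(Y)+Y-e$ and condition on $Y$. The right side becomes $-2E[e^TB\Sigma e]=-2E\operatorname{tr}B\Sigma^2$. □

**Theorem 6.** *Under* (D) *and* (P), *in every dimension,*
$$\Delta_n\ge\exp(-C/\varepsilon).$$
*If $W=wI$, then $\Delta_n\ge c\,w^{12}(1-w)^6$.*

*Proof.* Put $\beta=p^{-1}E\operatorname{tr}(I-W)\Sigma^2$. The vector $(I-W)^{1/2}Y$ is isotropic and log-concave, and $EU=0$. Proposition 5 with $B=I-W$, together with (c), gives
$$\|U\|_2\ge c\beta\sqrt p .$$

A Poincaré inequality with constant one, applied to $g$ and to $(g-Eg)^2$, implies $\|g-Eg\|_4\le C\|\nabla g\|_4$. Use this for $T$, conditionally on $Y$ and conditionally on $\theta$. In both cases the gradient has length at most $2|e|$. Since $e=Z-E[Z\mid Y]$, we have $\|e\|_4\le C\sqrt p$. Therefore $\|U\|_4\le C\sqrt p$ and $V(T)\le Cp$. Hölder's inequality and Lemma 3(i) now give
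$$c\beta^2p\le\|U\|_2^2\le\|U\|_1^{2/3}\|U\|_4^{4/3}\le Cp\,\Delta_n^{1/3}.$$
Thus $\Delta_n\ge c\beta^6$.

To bound $\beta$, work in an eigenbasis of $W$ and set $x_k=M_{kk}/w_k$. By (1), $0<x_k\le1$. The Gaussian upper bound for entropy and (b) show that
$$\tfrac12\sum_k\log(2\pi eM_{kk})\ge h(\theta\mid Y)=h(\theta)+h(Z)-h(Y)\ge\tfrac12\sum_k\log(2\pi ew_k)-Cp .$$
Hence $\sum_k\log x_k\ge-Cp$. Also $E(\Sigma^2)_{kk}\ge M_{kk}^2$, so
$$\beta\ge p^{-1}\sum_k(1-w_k)w_k^2x_k^2 .$$
If $W=wI$, the arithmetic–geometric mean inequality yields $\beta\ge cw^2(1-w)$.

In general put $a_k=w_k(1-w_k)$. Jensen's inequality with weights $a_k/(p\varepsilon)$ gives
$$\sqrt\beta\ge p^{-1}\sum_ka_kx_k\ge\varepsilon\exp\Big(\frac1{p\varepsilon}\sum_ka_k\log x_k\Big)\ge\varepsilon\exp(-C/\varepsilon).$$
Since $\varepsilon\le1/4$, the first assertion follows on enlarging $C$. □

## 4. Shrinkage near a projection

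A prior such as the uniform law on a convex body has infinite Fisher information, so the van Trees inequality says nothing about its Bayes risk. We use entropy to compare that risk with the linear one.

**Lemma 7.** *Under* (D) *and* (P),
$$E|\rho|^2+E\|\Sigma-W\|_F^2+E\operatorname{tr}\Sigma(I-\Sigma)\le\frac{Cp}{\log(1/\varepsilon)} .$$

*Proof.* Take $X=\theta$ in (a). The function $sE\operatorname{tr}A_s$ has derivative $E\operatorname{tr}(A_s-sA_s^2)\ge0$, and equals $\operatorname{tr}M$ at $s=1$. Let $\lambda_k$ be the eigenvalues of $\Gamma$. For $0<u<1$, facts (a) and (b) give
$$\log(1/u)\operatorname{tr}M\ge2h(\theta+Z)-2h(\sqrt u\,\theta+Z)\ge\sum_k\log\frac{1+\lambda_k}{1+u\lambda_k}-Cp .$$
Moreover,
$$\frac1{\log(1/u)}\log\frac{1+\lambda_k}{1+u\lambda_k}\ge\frac{u\lambda_k}{1+u\lambda_k}\ge w_k-\frac{w_k(1-w_k)}u .$$
By (1),
$$E|\rho|^2=\operatorname{tr}(W-M)\le\frac{p\varepsilon}u+\frac{Cp}{\log(1/u)}.$$
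Taking $u=\sqrt\varepsilon$ bounds the first term of the lemma. The other two terms sum to
$$\operatorname{tr}(M-2MW+W^2)=p\varepsilon+\operatorname{tr}(W-M)(2W-I)\le p\varepsilon+E|\rho|^2 .\qquad\square$$

**Theorem 8.** *Assume* (D), (P), *$p\to\infty$, $\liminf p^{-1}\operatorname{tr}W>0$ and $\varepsilon\to0$. Then $F=o(p)$ and $\Delta_n\to0$.*

*Proof.* In an eigenbasis, $|(I-W)\theta|^2=\sum_ka_kX_k^2$, with $a_k=w_k(1-w_k)$ and $X$ isotropic. This sum equals $\int_0^{1/4}\sum_{k:a_k>u}X_k^2\,du$. Apply (c) to marginals of $X$, and then the Minkowski and Cauchy–Schwarz inequalities:
$$\sqrt F\le C\int_0^{1/4}\#\{k:a_k>u\}^{1/2}\,du\le C\sqrt{p\varepsilon}.$$

Let $\Pi$ be the projection onto the eigenvectors with $w_k>1/2$, and let $q$ be its rank. Then
$$\|W-\Pi\|_F^2\le p\varepsilon,\qquad\|W^2-\Pi\|_F^2\le4p\varepsilon,\qquad|q-\operatorname{tr}W|\le2p\varepsilon .$$
In particular $q\asymp p$. Since also $G\le4p\varepsilon$, formula (2) shows that $|e_L|^2-|\Pi Z|^2$ has variance $o(p)$. By (4), the Gaussian Poincaré inequality and Lemma 7, $V(R)=o(p)$. Consequently
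$$T=\sqrt{2q}\,S+H,\qquad S=\frac{|\Pi Z|^2-q}{\sqrt{2q}},\qquad V(H)=o(q).$$

Given $\theta$, the variable $S$ is a standardized $\chi^2_q$ variable, and so is asymptotically normal. To obtain its posterior law, apply Lemma 4 with $\xi=\Pi Z/\sqrt{2q}$. The first hypothesis holds because $\xi\cdot\nabla_ZS=|\Pi Z|^2/q$.

For the second, write $g(Z)=\exp(ibS)$. Differentiating Bayes' formula gives
$$\nabla\chi_b(Y)=E[\nabla g\mid Y]-\operatorname{Cov}(g,Z\mid Y).$$
The conditional law of $Z=Y-\theta$ has Poincaré constant at most one. Therefore the form
$$\mathcal D(g_1,g_2)=E[\nabla g_1\cdot\nabla g_2\mid Y]-\operatorname{Cov}(g_1,g_2\mid Y)$$
on real functions is positive semidefinite. Apply its Cauchy–Schwarz inequality to $z\mapsto u\cdot z$ and to the real and imaginary parts of $g$. For all $u\in\mathbb R^p$, this gives
$$|u\cdot\nabla\chi_b(Y)|^2\le E[|\nabla g|^2\mid Y]\;u^T(I-\Sigma)u .$$
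Take $u=\xi$ and note that $E|\nabla g|^2=2b^2$. Then
$$
\begin{aligned}
\big(E|\xi\cdot\nabla\chi_b(Y)|\big)^2&\le\frac{b^2}q\,E\big[(\Pi Z)^T(I-\Sigma)\Pi Z\big]\\
&\le\frac{2b^2}q\Big(E\operatorname{tr}\Sigma(I-\Sigma)+E|e-\Pi Z|^2\Big).
\end{aligned}
$$
Here $e-\Pi Z=\rho+(W-\Pi)Z-(I-W)\theta$, and each summand has mean square $o(p)$. By Lemma 7 the bound tends to zero. Lemmas 4 and 3(ii) complete the proof. □

## 5. Nearly total shrinkage

Now let $t=\|\Gamma\|$ be small. Under (E), the sampling fluctuation in (2) has variance of order $t^3p$, so we must control $R$ on a still finer scale. The first step transfers (e) to non-scalar covariances.

**Lemma 9.** *If $t\le1/2$, there is a matrix $N=N(Y)$ such that*
$$\Sigma\preceq16tI+N,\qquad0\preceq N\preceq4I,\qquad E\operatorname{tr}N\le Ct^4p .$$

*Proof.* Write $Z=Z_0+Z_1+Z_2$, with independent centered Gaussian summands of covariances $tI-\Gamma$, $(1-t)I$ and $\Gamma$. Put
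$$\theta_*=\theta+Z_0,\qquad Y_*=\theta_*+Z_1,\qquad\Sigma_*=\operatorname{Cov}(\theta_*\mid Y_*).$$
The vector $X=\theta_*/\sqrt t$ is isotropic and log-concave, and $\Sigma_*=tA_s$ with $s=t/(1-t)\le2t$. In particular $\Sigma_*\preceq(1-t)I$.

The densities $f$ of $Y$ and $f_*$ of $Y_*$ satisfy
$$\nabla^2\log f=\Sigma-I,\qquad\nabla^2\log f_*=\frac{\Sigma_*}{(1-t)^2}-\frac I{1-t}.$$
Thus $\nabla\log f_*$ is 2-Lipschitz. Differentiating $f(y)=Ef_*(y-Z_2)$ twice gives
$$\nabla^2\log f(Y)=E[\nabla^2\log f_*(Y_*)\mid Y]+\operatorname{Cov}(\nabla\log f_*(Y_*)\mid Y).$$
By (a), the law of $Y_*$ given $Y$ has Poincaré constant at most $t$. The last covariance is therefore at most $4tI$, and so
$$\Sigma\preceq4E[\Sigma_*\mid Y]+4tI.$$
Take $N=4E[(\Sigma_*-3tI)_+\mid Y]$. By (e), $E\operatorname{tr}N\le Cp\exp(-(2t)^{-c})\le Ct^4p$. □

**Proposition 10.** *There is a universal $t_0>0$ such that, under* (D) *and* (P) *with $t\le t_0$,*
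$$E|\rho|^2+E\|\Sigma-W\|_F^2\le Ct^3p,\qquad\operatorname{Var}R\le Ct^4p .$$

*Proof.* With $x=\theta-m(Y)$, we have $\partial_k\Sigma_{ij}=E[x_ix_jx_k\mid Y]$. Fix $Y$ and use an eigenbasis of $\Sigma$, with eigenvalues $s_1\ge\dots\ge s_p$. For fixed $i$, let
$$x'=(x_j)_{j\ge i},\qquad B_i=\big(E[x_ix_jx_k\mid Y]\big)_{j,k\ge i}.$$
The posterior law of $x'$ is log-concave, with covariance of norm $s_i$. By (d), $\operatorname{Var}(x'^TB_ix'\mid Y)\le Cs_i^2\|B_i\|_F^2$. Hence
$$\|B_i\|_F^2=\operatorname{Cov}(x_i,x'^TB_ix'\mid Y)\le Cs_i^{3/2}\|B_i\|_F .$$
Grouping triples by their smallest index, we obtain the basis-free bound
$$\sum_{i,j,k}(\partial_k\Sigma_{ij})^2\le3\sum_i\|B_i\|_F^2\le C\operatorname{tr}\Sigma^3 .$$

Now apply (d) to each entry of $\Sigma(Y)$, using $\|\operatorname{Cov}Y\|\le2$. With Lemma 9, this gives
$$E\|\Sigma-M\|_F^2\le CE\operatorname{tr}\Sigma^3\le Ct^3p .$$
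Let $J=E\|\Sigma-W\|_F^2$. Since $E\rho=0$ and $\nabla\rho=\Sigma-W$, fact (d) also gives $E|\rho|^2\le CJ$. As $0\preceq W-M\preceq tI$,
$$J=E\|\Sigma-M\|_F^2+\|W-M\|_F^2\le Ct^3p+tE|\rho|^2\le Ct^3p+CtJ .$$
For small $t$ the last term can be absorbed, which proves the first assertion.

By (4) and Lemma 9,
$$E|\nabla_ZR|^2\le64tJ+4E\operatorname{tr}N+4t^2E|\rho|^2\le Ct^4p .$$
Finally, use the Gaussian Poincaré inequality in $Z$, fact (d) in $\theta$, and (3):
$$\operatorname{Var}R\le E|\nabla_ZR|^2+CtE|\nabla_ZR-2\rho|^2\le Ct^4p .\qquad\square$$

**Theorem 11.** *Assume* (D), (P), (E), *$p\to\infty$ and $\|W\|\to0$. Then $\Delta_n\to0$ if and only if $F=o(\operatorname{tr}W^3)$.*

*Proof.* In this proof constants may depend on $c_0$. We have $t\to0$. By (E) and Jensen's inequality, $G\sim4\operatorname{tr}W^3\asymp t^3p$. Put
$$K=-2W(I-W)/\sqrt G,\qquad\xi=K\theta,\qquad S=\xi\cdot Z,$$
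so that $E|\xi|^2=1$ and $\|K\|^2\le C/(tp)$. Let $Q$ be $|(I-W)\theta|^2$ minus its mean. Formula (2) and Proposition 10 give
$$T=ET+Q+\sqrt G\,S+H,\qquad EQ^2=F,\qquad EH^2\le Ct^4p=o(G). \tag{7}$$

*Sufficiency.* Suppose $F=o(G)$. By Lemma 3(ii), it is enough to show that both conditional laws of $S$ are asymptotically standard normal. Given $\theta$, we have $S\sim N(0,|\xi|^2)$, and (d) gives $\operatorname{Var}(|\xi|^2)\le Ct\|K\|^2\le C/p$. This settles the frequentist law and the first hypothesis of Lemma 4.

For the second hypothesis, differentiation gives
$$\nabla\chi_b(Y)=E\big[\exp(ibS)\,(ibK\theta+\theta-m)\mid Y\big].$$
For every $u\in\mathbb R^p$, therefore,
$$|u\cdot\nabla\chi_b(Y)|\le|b|\,|u|\,|Km|+|b|\,(u^TK\Sigma Ku)^{1/2}+(u^T\Sigma u)^{1/2}. \tag{8}$$
By Proposition 10,
$$E|m|^2=\operatorname{tr}(\Gamma-W)+E|\rho|^2\le Ct^2p,\qquad E\operatorname{tr}\Sigma^2\le Ct^2p .$$
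Thus, for every deterministic symmetric $B$,
$$E[\theta^TB\Sigma B\theta]=E[m^TB\Sigma Bm]+E\operatorname{tr}(B\Sigma B\Sigma)\le C\|B\|^2t^2p .$$
Set $u=\xi$ in (8), and use the last bound with $B=K^2$ and with $B=K$. We find
$$E|\xi\cdot\nabla\chi_b(Y)|\le C(1+|b|)\big(\sqrt t+p^{-1/2}\big)\to0 .$$
Lemma 4 applies, and $\Delta_n\to0$.

*Necessity.* Pass to a subsequence on which $F/G$ is bounded below, and allow constants to depend on this bound. We first check that the data explain little of $Q$. Let $g(Y)=E[Q\mid Y]$ and $\bar g(\theta)=E[g(Y)\mid\theta]$. Then $\nabla\bar g=E[Zg(Y)\mid\theta]$, so $|\nabla\bar g|^2\le E[g^2\mid\theta]$ by Bessel's inequality. Fact (d) gives $\|\bar g\|_2^2\le Ct\|g\|_2^2$, and hence
$$\|g\|_2^2=E[Q\bar g]\le\sqrt{CtF}\,\|g\|_2 .$$
It follows that $E\operatorname{Var}(Q\mid Y)\ge(1-Ct)F$.

By (7), $\|U-U_0\|_2=o(\sqrt F)$, where
$$U_0=Q-E[Q+\sqrt G\,S\mid Y].$$
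For large $n$ we have $\|U_0\|_2^2\ge E\operatorname{Var}(Q\mid Y)\ge F/2$. Fact (f), applied to $(\theta,Z)$, gives $\|U_0\|_4\le C\sqrt F$. Hence
$$\|U_0\|_1\ge\|U_0\|_2^3/\|U_0\|_4^2\ge c\sqrt F .$$
Also $V(T)\le2\operatorname{Var}T\le CF$. Lemma 3(i) shows that $\Delta_n$ is bounded below along the subsequence. □

*Proof of Theorem 1.* Passing to subsequences, we may assume that $\|W\|$ and $\varepsilon$ converge.

If $\|W\|\to0$, then $\operatorname{tr}W^4(I-W)^2=o(\operatorname{tr}W^3)$, and the assertion is Theorem 11.

Otherwise (E) gives $\operatorname{tr}W\asymp\operatorname{tr}W^3\asymp p$. In addition,
$$\varepsilon^4\le p^{-1}\operatorname{tr}W^4(I-W)^2\le\varepsilon .$$
If $\varepsilon\to0$, Theorem 8 shows that both $\eta_n$ and $\Delta_n$ tend to zero. If $\varepsilon$ has a positive limit, the last display and Theorem 6 show that both stay away from zero. □

## 6. Related work

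The closest earlier results are Johnstone's Theorems 2 and 3 [13], which follow Cox [8] and Freedman [10]. Leahu [18] develops the infinite dimensional theory for Gaussian priors with diagonal covariance. The separation of squared bias from sampling fluctuation in (2) and (7) comes from [10, 13]. For Gaussian priors, [13] also identifies the two limit laws when they disagree. For general log-concave priors under partial shrinkage we prove a lower bound on their distance and do not identify limits.

Castillo and Nickl [7] treat nonconjugate product priors by working in weaker norms. Bontemps [3] and Katsevich [14] give sufficient conditions for total variation approximation of the whole posterior in growing dimension. Brunel [5] uses log-concavity to weaken smoothness assumptions in fixed dimension. Sáenz and Sur [20] describe finite dimensional posterior marginals when dimension and sample size are proportional. We know of no earlier necessary and sufficient condition for agreement of the two laws of the loss that covers dependent, non-Gaussian log-concave priors.

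Several devices in the proofs are borrowed, in addition to the results quoted in Section 2. The entropy calculations are close to those of Klartag and Lehec [15, Section 3]. Bounding third moments through variances of quadratic forms goes back to Eldan [9], and ordering the indices by eigenvalue follows Guan [11]. The estimate of $E[Q\mid Y]$ in Theorem 11 is an instance of the connection between Poincaré constants and data processing studied by Klartag and Ordentlich [17], who also give lower bounds on the Bayes risk. Lemma 4 is a conditional version of the characteristic function argument of Nualart and Ortiz-Latorre [19].
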